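\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{booktabs}
\usepackage{amsmath,amssymb}

\newtheorem{proposition}{Proposition}

\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator*{\V}{\mathbb{V}}
\newcommand*{\QEDB}{\hfill\ensuremath{\square}}

\title{Simplifying the Bias-Variance Analysis of\\ Merged Deterministic Policy Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In \emph{deep reinforcement learning} (DRL), a policy can be trained by merging two estimates of its \emph{deterministic policy gradient} (DPG), one drawn from all past experience and one from the best trajectories. Chen (2019) supported this approach with two main results: three bounds on the bias of the training objectives, and six limits for the means and variances of the trained parameters. The original proofs treat these nine formulas one after another. This paper proves both results in full, each from a single equation and without auxiliary lemmas. The three bounds follow from one \emph{Bellman equation} in which the reward cancels. The six limits follow from one expansion of the trained parameters into independent terms. The first argument also recovers the two supplementary propositions of the same work and removes its longest derivation. We further show that the bias bounds are attained, and determine exactly when two-step merging has lower variance than interpolation merging at all admissible learning rates.
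\end{abstract}

\section{Introduction}
\label{sec-in}

Many \emph{deep reinforcement learning} (DRL) algorithms for continuous control, such as DDPG \cite{lillicrap2016} and TD3 \cite{fujimoto2018}, estimate a \emph{deterministic policy gradient} (DPG) from transitions kept in an \emph{experience replay buffer} (ERB). Chen \cite{chen2019} proposed to use two buffers. The \emph{full ERB} holds all past experience and supplies the \emph{conventional DPG}. The \emph{elite ERB} holds only the best trajectories and supplies the \emph{elite DPG}, which is meant to be less noisy but more biased. The two are combined by either \emph{interpolation merging} or \emph{two-step merging}.

The theory in \cite{chen2019} has two main results. Its Proposition 1 bounds the bias of three surrogate objectives. Its Proposition 2 gives the limiting means and variances of three learning rules on a noisy quadratic model. Neither is singled out as the main theorem, so we prove both, guided by two questions: (Q1) can the three bias bounds be obtained together, without following trajectories over time; and (Q2) can the six limits be obtained together, without solving a recursion for each?

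For Q1, we regard each surrogate as the return of the buffer policy under a modified reward. The original reward cancels from the resulting Bellman equation. Taking maximum norms then gives one inequality that contains all three bounds. For Q2, we observe that every learning rule computes an \emph{exponential moving average} of independent samples. Means and variances of independent terms add, so two geometric series give all six limits in their published form. The complete proofs are in Appendices A and C, and neither depends on any other appendix or on a cited result.

\section{Related Work}
\label{sec-rw}

Bias bounds for surrogate objectives usually start from the \emph{performance difference lemma} \cite{kakade2002}, a close relative of potential-based reward shaping \cite{ng1999}. This is the route taken for interpolated policy gradients \cite{gu2017} and in \cite{chen2019}, whose Lemma 1 is a version of that identity. The identity has short proofs by telescoping, by the flow equation for occupancy measures \cite{cheng2020}, and by subtracting two Bellman equations \cite[Appendix B.1]{lascu2025}. The last is the closest to our argument. Using any of them for Lemma 1 of \cite{chen2019} still leaves the extra error of two-step merging to be estimated separately. We instead write the Bellman equation of the surrogate itself, which accounts for both at once.

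Turning a one-step error $\delta$ into a total error $\delta/(1-\gamma)$ by taking maximum norms is a classical device of approximate dynamic programming \cite{singh1994,williams1994}. Our comparison of two transition matrices in Appendix B is the familiar argument for the \emph{simulation lemma}, a result that goes back to \cite{kearns2002}.

The \emph{noisy quadratic model} was studied in \cite{schaul2013,zhang2019}, and the analysis in \cite{chen2019} follows \cite{zhang2019}. Computing the moments of an exponential moving average by expanding it is at least as old as \cite{roberts1959}, and is routine for gradient descent with one source of noise, see for example \cite[Theorem B.1]{hu2026}. None of these tools is new. Our contribution is to apply them in a way that removes the lemmas and the case-by-case calculations of \cite{chen2019}. We are not aware of any other proof of its propositions.

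\section{Preliminaries}
\label{sec-bg}

\subsection{Markov Decision Process and Value Functions}

As in the analysis of \cite{chen2019}, we work with a \emph{Markov decision process} (MDP) with a finite state space $\mathbb{S}$, an action space $\mathbb{A}\subset\mathbb{R}^m$, transition probabilities $\Pr(s,s',a)$, a bounded reward $r(s,a)$ and a discount factor $\gamma\in(0,1)$. A policy $\beta$ chooses a possibly random action $\beta(s)$ in state $s$. It has a state-transition matrix $P_\beta$ and its own initial distribution $\rho_0^\beta$, written as a row vector.

The \emph{value} of $\beta$ under a bounded reward $g$ is $W(s)=\E_{\tau\sim\beta}[\sum_{t\ge0}\gamma^t g(s_t,a_t)\mid s_0=s]$. Separating the term $t=0$ gives the Bellman equation
\begin{equation}
W(s)=\E_{a\sim\beta(s)}[g(s,a)]+\gamma (P_\beta W)(s).
\label{eq-bell}
\end{equation}
For $g=r$ we denote the value by $V^\beta$, and we put
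\begin{equation}
J(\beta)=\rho_0^\beta V^\beta,\qquad Q^\beta(s,a)=r(s,a)+\gamma\sum_{s'}\Pr(s,s',a)V^\beta(s').
\label{eq-q}
\end{equation}
Thus $V^\pi(s)=Q^\pi(s,\pi(s))$ for deterministic $\pi$. We write $\|W\|_\infty=\max_s|W(s)|$ and $D_{TV}(\rho,\rho')=\frac12\sum_s|\rho(s)-\rho'(s)|$.

\subsection{Interpolation Merging and Two-Step Merging}

Let $\nabla^c(\theta)$ and $\nabla^e(\theta)$ be the conventional and elite DPGs at policy parameters $\theta$. Given a learning rate $\alpha>0$ and a weight $0\le\upsilon<1$, the three learning rules of \cite{chen2019} are
\begin{equation}
\begin{split}
\theta^c_{i+1}&=\theta^c_i+\alpha\nabla^c(\theta^c_i),\\
\theta^{IM}_{i+1}&=\theta^{IM}_i+\alpha(1-\upsilon)\nabla^c(\theta^{IM}_i)+\alpha\upsilon\nabla^e(\theta^{IM}_i),\\
\theta^{2M}_{i+1}&=\theta'_i+\alpha\upsilon\nabla^e(\theta'_i),\quad\text{where }\theta'_i=\theta^{2M}_i+\alpha(1-\upsilon)\nabla^c(\theta^{2M}_i).
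\end{split}
\label{eq-lr}
\end{equation}

\section{Analyze Merged Deterministic Policy Gradient}
\label{sec-meth}

This section states the two main results with all their hypotheses, first the bias bounds and then the limits. Propositions 1 to 4 carry the same numbers as in \cite{chen2019}.

\subsection{Bound the Learning Bias}

Let $\pi$ be the current deterministic policy and $\pi'$ its successor after one training step. Let $\beta_1$ and $\beta_2$ be the policies represented by the full and elite ERBs. Abbreviate $V=V^\pi$, $Q=Q^\pi$ and $\zeta_\pi=\|V\|_\infty$. For a deterministic policy $\mu$ and any policy $\beta$, the \emph{surrogate objective} is
\begin{equation}
\tilde J(\mu,\beta)=J(\beta)+\E_{\tau\sim\beta}\left[\sum_{t\ge0}\gamma^t\bigl(Q(s_t,\mu(s_t))-Q(s_t,a_t)\bigr)\right].
\label{eq-sur}
\end{equation}
The surrogates for interpolation merging and two-step merging are
\begin{equation}
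\begin{split}
\tilde J(\pi,\beta_1,\beta_2,\upsilon)&=(1-\upsilon)\tilde J(\pi,\beta_1)+\upsilon\tilde J(\pi,\beta_2),\\
\tilde J(\pi,\pi',\beta_1,\beta_2,\upsilon)&=(1-\upsilon)\tilde J(\pi,\beta_1)+\upsilon\tilde J(\pi',\beta_2).
\end{split}
\label{eq-mix}
\end{equation}
Formula (\ref{eq-sur}) spells out the conventions used in Appendix B of \cite{chen2019}: expectations over trajectories are discounted sums, and the critic is the exact Q-function of $\pi$. We use the same two assumptions as that work.
\begin{itemize}
\item[(A1)] We have $\max_s\|\pi(s)-\pi'(s)\|_1\le\chi_2\alpha$, and $\alpha$ is small enough that $|Q(s,a)-Q(s,a')|\le\chi_1\|a-a'\|_1$ for all $s$ whenever $\|a-a'\|_1\le\chi_2\alpha$.
\item[(A2)] The full ERB has the correct initial distribution, i.e., $\rho_0^{\beta_1}=\rho_0^\pi$.
\end{itemize}

\begin{proposition}
\label{po-bias}
Under (A1) and (A2),
\begin{equation*}
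\begin{split}
|J(\pi)-\tilde J(\pi,\beta_2)|&\le2\zeta_\pi D_{TV}(\rho_0^\pi,\rho_0^{\beta_2}),\\
|J(\pi)-\tilde J(\pi,\beta_1,\beta_2,\upsilon)|&\le2\zeta_\pi\upsilon D_{TV}(\rho_0^\pi,\rho_0^{\beta_2}),\\
|J(\pi)-\tilde J(\pi,\pi',\beta_1,\beta_2,\upsilon)|&\le2\zeta_\pi\upsilon D_{TV}(\rho_0^\pi,\rho_0^{\beta_2})+\frac{\upsilon\chi_1\chi_2\alpha}{1-\gamma}.
\end{split}
\end{equation*}
\end{proposition}

Appendix A gives the proof. In \cite{chen2019}, (A2) appears as $D_{TV}(\rho_0^\pi,\rho_0^{\beta_1})\approx0$, after which this distance is dropped. Without (A2), our proof gives the last two bounds with $2\zeta_\pi(1-\upsilon)D_{TV}(\rho_0^\pi,\rho_0^{\beta_1})$ added, and Section \ref{sec-ex} shows that this term is then needed. The notation of \cite{chen2019} also allows $\tilde J(\pi',\beta_2)$ to be read with the updated critic $Q^{\pi'}$. Appendix A covers that reading as well. Appendix B extends the argument to an imprecise critic and to the bias of the gradient itself.

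\subsection{Determine the Limiting Mean and Variance}

In the noisy quadratic model, the DPGs at iteration $i$ are
\begin{equation}
\nabla^c(\theta)=-A(\theta-c_{1,i}),\qquad\nabla^e(\theta)=-A(\theta-c_{2,i}),
\label{eq-nqm}
\end{equation}
with $c_{1,i}\sim\mathcal N(0,\Sigma_1)$ and $c_{2,i}\sim\mathcal N(\epsilon,\Sigma_2)$. The matrices $A$, $\Sigma_1$ and $\Sigma_2$ are diagonal and positive definite. As is implicit in Appendix D of \cite{chen2019}, the starting point $\theta_0$ and all the samples are mutually independent, and $\theta_0$ has finite variance. We write $\V$ for the covariance matrix.

\begin{proposition}
\label{po-nqa}
If all diagonal entries of $\alpha A$ are less than $1$, then the learning rules (\ref{eq-lr}) satisfy, as $i\to\infty$,
\begin{equation*}
\E[\theta_i^c]\to0,\qquad\E[\theta_i^{IM}]\to\upsilon\epsilon,\qquad
\E[\theta_i^{2M}]\to\alpha\upsilon\left[I-(I-\alpha\upsilon A)(I-\alpha(1-\upsilon)A)\right]^{-1}A\epsilon,
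\end{equation*}
and
\begin{equation*}
\begin{split}
\V[\theta_i^c]&\to\alpha^2\left[I-(I-\alpha A)^2\right]^{-1}A^2\Sigma_1,\\
\V[\theta_i^{IM}]&\to\alpha^2\left[I-(I-\alpha A)^2\right]^{-1}A^2\left((1-\upsilon)^2\Sigma_1+\upsilon^2\Sigma_2\right),\\
\V[\theta_i^{2M}]&\to\alpha^2\left[I-(I-\alpha\upsilon A)^2(I-\alpha(1-\upsilon)A)^2\right]^{-1}A^2\left((1-\upsilon)^2(I-\alpha\upsilon A)^2\Sigma_1+\upsilon^2\Sigma_2\right).
\end{split}
\end{equation*}
\end{proposition}

Appendix C gives the proof, which does not use normality. It also explains how the rules are related. In a coordinate $j$ with $x=\alpha A_{jj}$, each rule is a moving average
$$
\theta\leftarrow(1-h)\theta+h\bigl((1-w)c_1+wc_2\bigr).
$$
The conventional rule has $(h,w)=(x,0)$ and interpolation merging has $(h,w)=(x,\upsilon)$. Two-step merging has $(h,w)=(\eta x,\upsilon/\eta)$, where $\eta=1-\upsilon(1-\upsilon)x$. On this model, for $0<\upsilon<1$, two-step merging is therefore interpolation merging with a smaller step and a larger elite weight. Its limiting bias $w\epsilon_j$ is larger by exactly the factor $1/\eta$. Appendix D compares the variances.

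\section{Comparisons and Examples}
\label{sec-ex}

Table \ref{tab-comp} compares the two sets of proofs. The original proofs are already elementary, so the gain lies in the steps that are no longer needed. We use no telescoping identity, no occupancy measure and no state distribution at any time $t>0$. We also solve no fixed-point equation for a moment, since the existence and the value of each limit come from the same series.

\begin{table}[ht]
\centering
\begin{tabular}{l p{0.45\textwidth} p{0.29\textwidth}}
\toprule
Result & Proof in \cite{chen2019} & Proof here\\
\midrule
Proposition 1 & A telescoping lemma, then three chains of inequalities, the last with a second sum over time & Take norms in (\ref{eq-key})\\
Proposition 2 & Six moment recursions, each solved for its fixed point & Take moments in (\ref{eq-unroll})\\
Proposition 3 & Proposition 1 and further sums over time, with details given for one of the three bounds & Take norms in (\ref{eq-key2})\\
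Proposition 4 & A lemma that tracks total variation by induction on $t$, then a sum over $t$ & Take norms in (\ref{eq-key3})\\
\bottomrule
\end{tabular}
\caption{Steps required by the original and the simplified proofs.}
\label{tab-comp}
\end{table}

A two-state MDP shows that Proposition \ref{po-bias} cannot be improved. Let $s_+$ and $s_-$ be absorbing states, let $\mathbb A=[-1,1]$, and let $r(s_\pm,a)=\pm(1-\gamma)\zeta+\chi_1a$ with $\zeta>0$. Suppose that $\pi$, $\beta_1$ and $\beta_2$ always choose the action $0$, while $\pi'$ always chooses $\chi_2\alpha\le1$. Then $Q(s_\pm,a)=\pm\zeta+\chi_1a$ and $\zeta_\pi=\zeta$. Start $\pi$ and $\beta_1$ in $s_-$, and start $\beta_2$ in $s_+$ with probability $d>0$. Then $D_{TV}(\rho_0^\pi,\rho_0^{\beta_2})=d$ and
$$
J(\pi)=\tilde J(\pi,\beta_1)=-\zeta,\qquad\tilde J(\pi,\beta_2)=-\zeta+2\zeta d,\qquad\tilde J(\pi',\beta_2)=-\zeta+2\zeta d+\frac{\chi_1\chi_2\alpha}{1-\gamma}.
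$$
All three bounds hold with equality. If the initial distributions of $\beta_1$ and $\beta_2$ are exchanged, the left side of the second bound becomes $2\zeta(1-\upsilon)d$ and its right side becomes $0$. Hence (A2) cannot be omitted.

\section{Conclusion}

This paper gave simpler proofs of the bias and variance results of \cite{chen2019}. One Bellman equation yields the bias bounds, and one expansion of a moving average yields the limiting moments. The bounds are sharp, and on the quadratic model the two merging methods differ only in their effective step size and weight. Like the original results, ours concern the surrogate objectives and the quadratic model, and do not by themselves predict the performance of trained neural networks.

\section*{Appendix A}

This appendix derives Proposition \ref{po-bias} from the Bellman equation (\ref{eq-bell}).

\medskip\noindent
{\bf Proof}: Fix a deterministic policy $\mu$ and a policy $\beta$, and put $\delta_\mu=\max_s|Q(s,\mu(s))-V(s)|$. Let $W$ be the value of $\beta$ under the reward $g(s,a)=Q(s,\mu(s))+r(s,a)-Q(s,a)$, so that $\tilde J(\mu,\beta)=\rho_0^\beta W$. By (\ref{eq-q}), the mean of $r(s,a)-Q(s,a)$ over $a\sim\beta(s)$ is $-\gamma(P_\beta V)(s)$. Hence (\ref{eq-bell}) reads
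\begin{equation}
W(s)=Q(s,\mu(s))+\gamma\bigl(P_\beta(W-V)\bigr)(s).
\label{eq-key}
\end{equation}
Subtracting $V(s)$ gives $\|W-V\|_\infty\le\delta_\mu+\gamma\|W-V\|_\infty$, that is, $\|W-V\|_\infty\le\delta_\mu/(1-\gamma)$. Therefore
\begin{equation}
|J(\pi)-\tilde J(\mu,\beta)|=\bigl|(\rho_0^\pi-\rho_0^\beta)V+\rho_0^\beta(V-W)\bigr|\le2\zeta_\pi D_{TV}(\rho_0^\pi,\rho_0^\beta)+\frac{\delta_\mu}{1-\gamma}.
\label{eq-master}
\end{equation}
Now $\delta_\pi=0$, while $\delta_{\pi'}\le\chi_1\chi_2\alpha$ by (A1) and $D_{TV}(\rho_0^\pi,\rho_0^{\beta_1})=0$ by (A2). The first bound is (\ref{eq-master}) for $(\mu,\beta)=(\pi,\beta_2)$. The other two follow by averaging (\ref{eq-master}) with the weights in (\ref{eq-mix}). \QEDB

\medskip
The third bound also holds if $\tilde J(\pi',\beta_2)$ is defined with $Q^{\pi'}$ in place of $Q$. The argument above, with $\pi'$ in the roles of both $\pi$ and $\mu$, shows that this surrogate equals $\rho_0^{\beta_2}V^{\pi'}$. With the original critic and $\mu=\beta=\pi'$, the rewards $g$ and $r$ agree on the actions taken, so $W=V^{\pi'}$ and $\|V^{\pi'}-V\|_\infty\le\delta_{\pi'}/(1-\gamma)$. Thus (\ref{eq-master}) remains valid for $(\pi',\beta_2)$ with $V^{\pi'}$ in place of $W$.

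\section*{Appendix B}

This appendix treats the two supplementary propositions of \cite{chen2019}. Let $\tilde Q$ be an imprecise critic with $|\tilde Q-Q|\le\chi_3$ everywhere. Define $\hat J$ by (\ref{eq-sur}) and (\ref{eq-mix}) with $\tilde Q$ in place of $Q$, and write $d=D_{TV}(\rho_0^\pi,\rho_0^{\beta_2})$.

\begin{proposition}
\label{po-critic}
Assume (A2), and assume (A1) with $\tilde Q$ and $\chi_4$ in place of $Q$ and $\chi_1$. Then
\begin{equation*}
\begin{split}
|J(\pi)-\hat J(\pi,\beta_2)|&\le2\zeta_\pi d+\frac{2\chi_3}{1-\gamma},\\
|J(\pi)-\hat J(\pi,\beta_1,\beta_2,\upsilon)|&\le2\zeta_\pi\upsilon d+\frac{2\chi_3}{1-\gamma},\\
|J(\pi)-\hat J(\pi,\pi',\beta_1,\beta_2,\upsilon)|&\le2\zeta_\pi\upsilon d+\frac{2\chi_3+\upsilon\chi_2\chi_4\alpha}{1-\gamma}.
\end{split}
\end{equation*}
\end{proposition}

\noindent
{\bf Proof}: With $\tilde Q$ in the definition of $g$, equation (\ref{eq-key}) becomes
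\begin{equation}
W(s)=\tilde Q(s,\mu(s))+\E_{a\sim\beta(s)}\bigl[Q(s,a)-\tilde Q(s,a)\bigr]+\gamma\bigl(P_\beta(W-V)\bigr)(s).
\label{eq-key2}
\end{equation}
The sum of the first two terms differs from $V(s)$ by at most $2\chi_3$ if $\mu=\pi$, and by at most $2\chi_3+\chi_2\chi_4\alpha$ if $\mu=\pi'$. So (\ref{eq-master}) holds for $\hat J$ with these numbers in place of $\delta_\mu$, and we average as before. \QEDB

\medskip
The statement printed in \cite{chen2019} has $\zeta_\pi$ where we have $2\zeta_\pi$, although the accompanying proof also produces $2\zeta_\pi$. The factor $2$ is necessary. In the example of Section \ref{sec-ex}, the critic $\tilde Q=Q+\chi_3$ gives $\hat J=\tilde J$ for arbitrarily small $\chi_3>0$.

Next let $f(s)$ and $\tilde f(s)$ be the gradients of $Q(s,\pi(s))$ and $\tilde Q(s,\pi(s))$ with respect to the policy parameters, with the critics held fixed. The precise DPG and the imprecise elite DPG of \cite{chen2019} are
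$$
\nabla J(\pi)=\E_{\tau\sim\pi}\Bigl[\sum_{t\ge0}\gamma^tf(s_t)\Bigr],\qquad\nabla^e\hat J(\pi)=\E_{\tau\sim\beta_2}\Bigl[\sum_{t\ge0}\gamma^t\tilde f(s_t)\Bigr].
$$
For a vector-valued function $F$ on $\mathbb S$, write $\|F\|_\infty=\max_s\|F(s)\|_1$. Put $\psi_1=\|f-\tilde f\|_\infty$, $\psi_2=\|\tilde f\|_\infty$ and $\Delta=\max_s\E\|\pi(s)-\beta_2(s)\|_1$. The expectation in $\Delta$ matters only if $\beta_2$ is stochastic.

\begin{proposition}
\label{po-grad}
If $|\Pr(s,s',a)-\Pr(s,s',a')|\le c\|a-a'\|_1/|\mathbb S|$ for all $s,s',a,a'$, then
$$
\|\nabla J(\pi)-\nabla^e\hat J(\pi)\|_1\le\frac{\psi_1}{1-\gamma}+\frac{\gamma c\psi_2}{(1-\gamma)^2}\Delta+\frac{2\psi_2}{1-\gamma}d.
$$
\end{proposition}

\noindent
{\bf Proof}: Let $G$ be the value of $\pi$ under the vector reward $f$, and let $\tilde G$ be the value of $\beta_2$ under $\tilde f$. Subtracting their Bellman equations gives
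\begin{equation}
G-\tilde G=(f-\tilde f)+\gamma(P_\pi-P_{\beta_2})\tilde G+\gamma P_\pi(G-\tilde G).
\label{eq-key3}
\end{equation}
Each row of $P_\pi-P_{\beta_2}$ has $l^1$-norm at most $c\Delta$, and $\|\tilde G\|_\infty\le\psi_2/(1-\gamma)$. Hence
$$
(1-\gamma)\|G-\tilde G\|_\infty\le\psi_1+\frac{\gamma c\Delta\psi_2}{1-\gamma}.
$$
The claim follows because $\nabla J(\pi)-\nabla^e\hat J(\pi)=\rho_0^\pi(G-\tilde G)+(\rho_0^\pi-\rho_0^{\beta_2})\tilde G$ has $l^1$-norm at most $\|G-\tilde G\|_\infty+2d\|\tilde G\|_\infty$. \QEDB

\section*{Appendix C}

This appendix derives the six limits of Proposition \ref{po-nqa} from one expansion.

\medskip\noindent
{\bf Proof}: Substituting (\ref{eq-nqm}) into (\ref{eq-lr}) puts each rule in the form $\theta_{i+1}=M\theta_i+B_1c_{1,i}+B_2c_{2,i}$, with
$$
\begin{array}{c|ccc}
 & M & B_1 & B_2\\ \hline
IM & I-\alpha A & \alpha(1-\upsilon)A & \alpha\upsilon A\\
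2M & (I-\alpha\upsilon A)(I-\alpha(1-\upsilon)A) & \alpha(1-\upsilon)A(I-\alpha\upsilon A) & \alpha\upsilon A
\end{array}
$$
and with the conventional rule given by $\upsilon=0$. Consequently
\begin{equation}
\theta_i=M^i\theta_0+\sum_{k=0}^{i-1}M^k\left(B_1c_{1,i-1-k}+B_2c_{2,i-1-k}\right).
\label{eq-unroll}
\end{equation}
The terms are independent, so both their means and their covariances add. The matrices $M,B_1,B_2,\Sigma_1,\Sigma_2$ are diagonal, and the diagonal entries of $M$ lie in $(0,1)$. The contribution of $\theta_0$ therefore vanishes, and summing two geometric series gives
$$
\E[\theta_i]\to(I-M)^{-1}B_2\epsilon,\qquad\V[\theta_i]\to(I-M^2)^{-1}\left(B_1^2\Sigma_1+B_2^2\Sigma_2\right).
$$
With $M$, $B_1$ and $B_2$ as above, these are the six stated limits. \QEDB

\section*{Appendix D}

This appendix makes precise the remark in \cite{chen2019} that the limiting variances decrease from $\theta^c$ to $\theta^{IM}$ to $\theta^{2M}$ when $\Sigma_2$ is much smaller than $\Sigma_1$. Fix a coordinate $j$ and put $x=\alpha A_{jj}\in(0,1)$. Let $\sigma_1^2$ and $\sigma_2^2$ be the $j$-th diagonal entries of $\Sigma_1$ and $\Sigma_2$, and let $v^c$, $v^{IM}$ and $v^{2M}$ be the limiting variances of that coordinate.

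\begin{proposition}
\label{po-order}
Let $0<\upsilon<1$ and $p=\sigma_1^2/(\sigma_1^2+\sigma_2^2)$. Then $v^{IM}<v^c$ if and only if $\upsilon<2p$. Moreover, $v^{2M}<v^{IM}$ holds for all $x\in(0,1)$ if and only if $\upsilon^2\le p$.
\end{proposition}

\noindent
{\bf Proof}: Put $u=1-\upsilon$. By Proposition \ref{po-nqa}, $v^{IM}<v^c$ means $u^2\sigma_1^2+\upsilon^2\sigma_2^2<\sigma_1^2$, which rearranges to $\upsilon<2p$. For the second claim, define the positive numbers
$$
K=2-2x+\upsilon ux^2,\qquad L=x\bigl(2u(1-\upsilon x)+\upsilon x\bigr),
$$
which satisfy $2K+L=(2-x)(2-\upsilon x)$. The denominators $1-M_{jj}^2$ of $v^{IM}$ and $v^{2M}$ are $D=x(2-x)$ and $D'=D-\upsilon ux^2K$, both positive. Clearing them gives
\begin{equation*}
\begin{split}
\frac{DD'}{\upsilon ux^4}\left(v^{IM}-v^{2M}\right)&=u\sigma_1^2(2-x)(2-\upsilon x)-K\left(u^2\sigma_1^2+\upsilon^2\sigma_2^2\right)\\
&=K(\sigma_1^2+\sigma_2^2)(p-\upsilon^2)+u\sigma_1^2L.
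\end{split}
\end{equation*}
This is positive if $\upsilon^2\le p$. If $\upsilon^2>p$, it is negative for small $x$, because $K\to2$ and $L\to0$ as $x\to0$. \QEDB

\medskip
How small $\Sigma_2$ must be thus depends on $\upsilon$. For the weight $\upsilon=0.25$ used in the experiments of \cite{chen2019}, the full ordering $v^{2M}<v^{IM}<v^c$ holds as soon as $\sigma_2^2<7\sigma_1^2$.

\end{document}
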